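\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\PL}{\mathcal P}
\newcommand{\Err}{\mathcal E}
\newcommand{\U}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\newcommand{\tb}{\bar\theta}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Convergence Rates for Polyak--Ruppert Averaging:\\
Exact Exponents and Divergence under the Polyak--\L ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether Polyak--Ruppert averaging can harm Stochastic Gradient Descent (SGD) when the objective function satisfies the Polyak--\L ojasiewicz (PL) condition, and we show that it can.
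Suppose the gradient is Lipschitz-continuous, the noise is unbiased with bounded variance, and the step size is proportional to $t^{-p}$ with $1/2<p<1$.
Then the last iterate has expected error $O(t^{-p})$.
We prove that the worst-case exponent for the averaged iterate is exactly $3p-2$, which is always smaller than $p$.
For $p<2/3$ there is an example in the plane, with i.i.d.\ Gaussian noise, in which the objective almost surely tends to its minimum along the iterates, yet is unbounded along their averages.
More generally, we find the exact exponent for every H\"older class of Hessians, for biased noise with unbounded variance, and for exponential moving averages.
With a Lipschitz-continuous Hessian and unbiased noise of bounded variance, the exponent is $\min\{1,4p-2\}$, and shortening the memory of the average raises it to $\min\{1,4p/3\}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

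Suppose $J:\R^d\to\R$ is a $C^1$ function with infimum zero, which is to be minimized using noisy measurements of its gradient.
\textbf{Stochastic Gradient Descent (SGD)} generates the iterates
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\alpha_t[\nabla J(\theta_t)+\xi_{t+1}],\qquad t\ge1,
\end{equation}
where $\alpha_t$ is the step size and $\xi_{t+1}$ is the measurement error.
In \textbf{Polyak--Ruppert averaging} \cite{Ruppert,PJ}, one takes $\alpha_t=at^{-p}$ with $1/2<p<1$, and reports
\[
\tb_t=(\theta_1+\dots+\theta_t)/t
\]
instead of $\theta_t$.
For a sufficiently smooth and strongly convex $J$, this gives an error of order $1/t$ for every $a$ and $p$.
For any convex $J$, Jensen's inequality shows that averaging is at least safe.

Karandikar and Vidyasagar \cite{KV} establish almost sure rates for $J(\theta_t)$ without convexity.
They require only a Lipschitz-continuous gradient and the Polyak--\L ojasiewicz (PL) condition, and they permit the error to be biased and to have unbounded variance.
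At the end of their paper they raise the topic of averaging.
They point out that their best rates are already optimal, so that any benefit of averaging would have to be of another kind.
Here we pose the opposite question.
\textit{Under these hypotheses, can averaging make matters worse, and if so, by how much?}

We answer this by computing the worst-case exponent of $J(\tb_t)$.
The mechanism is as follows.
The minimizers of a PL function can form a curved set.
The iterates stay close to this set while travelling along it, and an average of distant points on a curved set lies off the set.
The main work is to find out how far the iterates can travel.
It turns out that zero-mean noise can carry them much farther than a random walk would, because small ripples in $J$ convert the noise into a steady drift.

Section \ref{sec:contrib} lists the contributions, and Section \ref{sec:review} reviews earlier work.
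The assumptions are stated in Section \ref{sec:setup}.
Section \ref{sec:tools} contains two general estimates, from which the upper bounds are derived in Section \ref{sec:upper}.
Matching examples are constructed in Section \ref{sec:lower}, and Section \ref{sec:conc} states what remains open.

\section{Contributions of the Paper}\label{sec:contrib}

The main result is the formula \eqref{eq:lambda} for an exponent $\lambda^*$.
Theorem \ref{thm:upper} shows that the error of the average is of order at most $t^{-\lambda^*}$.
Theorem \ref{thm:lower} shows that this order is attained, up to logarithmic factors, in dimension two.
For unbiased errors with bounded variance, the consequences are the following.
\begin{enumerate}
\item For the class of functions in \cite{KV}, we have $\lambda^*=3p-2$.
This is smaller than the exponent $p$ of $EJ(\theta_t)$.
It is also smaller than the almost sure exponent $2p-1$ proved for $J(\theta_t)$ in \cite{KV}.
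\item Averaging can destroy convergence.
For $1/2<p<2/3$ the Robbins--Monro conditions hold and $J(\theta_t)\to0$.
Nevertheless, there is a $C^2$ function in this class for which $\limsup_tJ(\tb_t)=\infty$ almost surely, with i.i.d.\ Gaussian errors.
\item If the Hessian is $\beta$-H\"older continuous, there are three sharp thresholds for $p$, namely
\[
\frac{2}{3+\beta},\qquad \frac{1+\beta}{1+2\beta},\qquad \frac{2+\beta}{2+2\beta}.
\]
Above the first the average converges, above the second its exponent exceeds $p$, and from the third onwards it has the rate $1/t$.
For $\beta=1$ the thresholds are $1/2$, $2/3$ and $3/4$.
In particular, the number $3/4$ in the central limit theorem of Dereich and Kassing \cite{DK1} cannot be lowered.
\item We determine the best memory for an exponential moving average.
If $\beta>0$, it is $t^q$ with $q=\min\{1,2p(1+\beta)/(2+\beta)\}$, and the resulting exponent is $q>p$.
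For the class in \cite{KV}, every memory $t^q$ with $q>p$ is harmful in the worst case.
\end{enumerate}
The general formula covers all the bias and variance exponents permitted in \cite{KV}.

\section{Classical and Recent Results on Averaging}\label{sec:review}

Averaging was introduced by Ruppert and by Polyak; see \cite{Ruppert,PJ}.
Its robustness on convex problems is studied in \cite{NJLS}.
Finite-time bounds are given in \cite{BM}, where the choice $p=2/3$ is suggested for strongly convex problems.
In \cite{GP}, convexity is replaced by an inequality of Kurdyka--\L ojasiewicz type, but the minimizer is still unique and nondegenerate.
Recent negative results concern the accuracy of the Gaussian approximation \cite{BNS} and finite-sample optimality \cite{JP} in convex problems.
The phenomenon studied here cannot occur in any of these settings; see Remark 2 after Theorem \ref{thm:upper}.

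The PL condition goes back to \cite{Polyak}.
Rates under this condition for the \textit{last} iterate of SGD can be found in \cite{KNS,KNS2,KV}.
Convergence of the iterates to a single point, when minimizers are not isolated, is studied in \cite{Tadic,DK2}.
The sufficient condition $p>2/3$ appears in \cite{DK2}.
Our upper bound for functions with only a Lipschitz-continuous gradient rests on the same kind of path-length estimate.
For that class, the main novelty is the lower bound.

The closest earlier work is \cite{DK1}.
It treats averaged SGD near a manifold of minimizers, under H\"older-type regularity conditions, and proves a central limit theorem in the normal directions.
In the smooth case it requires $3/4<p<1$.
The observation that tangential fluctuations can be much larger than normal ones is made there.
We are not aware of earlier work that determines the rate outside the range of that theorem, or shows that averaging can fail on a PL function.

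Our proofs borrow two further ideas.
The spectral gap of the Hessian at the minimizers of a PL function is known; see \cite{RB}.
The drift that noise induces along a manifold of equilibria can be computed by expanding a first integral of the flow to second order.
This is due to Katzenberger \cite{Katz}, and is applied to SGD in \cite{LWA}.
The related fact that a periodic medium can rectify zero-mean noise is the ``ratchet effect'' of statistical physics \cite{Butt,Reimann}.

\section{Averaged SGD for Nonconvex Optimization}\label{sec:setup}

\subsection{Classes of Functions}

We write $|\cdot|$ for the Euclidean norm.
Let $\PL_0$ denote the class of functions that satisfy the following three assumptions from \cite{KV}.
\begin{enumerate}
\item[(S1)] $J$ is differentiable, and $\nabla J$ is $L$-Lipschitz continuous on $\R^d$.
\item[(S2)] $\inf J=0$.
\item[(PL)] For some $K>0$, we have $|\nabla J(\theta)|^2\ge KJ(\theta)$ for all $\theta$.
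\end{enumerate}
For $0<\beta\le1$, let $\PL_\beta$ consist of the $C^2$ functions in $\PL_0$ whose Hessian is globally $\beta$-H\"older continuous.
If $J\in\PL_0$, then the set $S_J$ of minimizers is nonempty, and the distance $\rho(\theta)$ from $\theta$ to $S_J$ satisfies
\begin{equation}\label{eq:basic}
KJ\le|\nabla J|^2\le2LJ,\qquad (K/4)\rho^2\le J\le(L/2)\rho^2 .
\end{equation}
These facts are standard \cite{KV,KNS}.
For the existence of minimizers and the third inequality, note that $\frac{d}{ds}\sqrt J\le-\frac12\sqrt K\,|\dot\theta|$ along the gradient flow as long as $J>0$.

\subsection{Stochastic Gradients and Types of Averages}

Let $\{\F_t\}$ be a filtration to which $\theta_t$ and $\xi_t$ are adapted, let $E_t=E(\cdot\,|\F_t)$, and suppose $E|\theta_1|^2<\infty$.
Define $g_t=\nabla J(\theta_t)$, $x_t=E_t\xi_{t+1}$ and $\zeta_{t+1}=\xi_{t+1}-x_t$.
As in \cite{KV}, we assume that
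\begin{equation}\label{eq:noise}
|x_t|\le\mu_t(1+|g_t|),\qquad E_t|\zeta_{t+1}|^2\le M_t^2(1+J(\theta_t)),
\end{equation}
for constants $\mu_t=O(t^{-\gamma})$ and $M_t=O(t^\delta)$, where $\gamma>0$ and $\delta\ge0$.
Unbiased errors are represented by $\gamma=\infty$.
The step sizes are
\begin{equation}\label{eq:steps}
\alpha_t=at^{-p},\qquad a>0,\qquad \max\{\tfrac12+\delta,\,1-\gamma\}<p<1 .
\end{equation}
This is the range in which \cite[Section 6]{KV} proves an almost sure rate for $J(\theta_t)$.

Fix $q\in(p,1]$, and define
\begin{equation}\label{eq:avg}
\tb_t=(1-b_t)\tb_{t-1}+b_t\theta_t,\qquad b_t=t^{-q},\qquad \tb_1=\theta_1 .
\end{equation}
For $q=1$ this is the Polyak--Ruppert average.
For $q<1$ it is an exponential moving average with a memory of about $n_t=\lfloor t^q\rfloor$ steps.
We measure its error over one memory length:
\[
I_t=\{t,t+1,\dots,t+n_t\},\qquad \Err_t=\max_{s\in I_t}J(\tb_s).
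\]

\subsection{The Exponent}

Define
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\frac q2-\delta,\ \gamma,\ (1+\beta)\Big(\frac p2-\delta\Big)\Big\},\qquad \nu=\kappa-(q-p),
\end{equation}
\begin{equation}\label{eq:lambda}
\lambda^*=\begin{cases}2\min\{\kappa,(1+\beta)\nu\},&\nu>0,\\ 2\nu,&\nu\le0.\end{cases}
\end{equation}
We also use the notation
\[
r_t=t^{-\min\{p/2-\delta,\gamma\}},\quad N_t=t^{q-p},\quad v_t=t^{-\kappa},\quad \Delta_t=N_tv_t=t^{-\nu},\quad \omega(x)=\min\{x,x^{1+\beta}\}.
\]
Informally, $r_t$ is the distance from $\theta_t$ to $S_J$, and $N_t$ is the sum of the step sizes over $I_t$.
The quantity $v_t$ is the largest mean speed along $S_J$, and $\Delta_t$ is the distance travelled.
A comparison of exponents gives
\begin{equation}\label{eq:rel}
r_t^{1+\beta}\le v_t,\qquad \sqrt{N_t}\,r_t\le\Delta_t,\qquad \nu<\frac p2-\delta<\frac12,\qquad \max\{v_t,\omega(\Delta_t)\}=t^{-\lambda^*/2}.
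\end{equation}
Below, $C$ and $c$ denote positive constants that do not depend on the time indices and may change from line to line.

\section{Two New Estimates for the SGD Process}\label{sec:tools}

Throughout this section, $J\in\PL_0$, and \eqref{eq:noise} and \eqref{eq:steps} hold.
We use the following form of Chung's lemma \cite{Chung}, which follows by induction because $1/t=o(\alpha_t)$.
Suppose $z_t\ge0$, $f_t>0$ and $f_t/f_{t+1}=1+O(1/t)$. Then
\begin{equation}\label{eq:chung}
z_{t+1}\le(1-c\alpha_t)z_t+\alpha_tf_t\ \text{ for all large }t\quad\Longrightarrow\quad z_t=O(f_t).
\end{equation}
We begin with a routine bound for the last iterate.

\begin{lemma}\label{lem:last}
We have $EJ(\theta_t)\le Cr_t^2$. Hence $E|x_t|^2\le Ct^{-2\gamma}$ and $E|\zeta_{t+1}|^2\le Ct^{2\delta}$.
\end{lemma}

\begin{proof}
Each $\theta_t$ is square-integrable, by induction.
Once $\alpha_t\le1/L$, (S1) gives
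\begin{equation}\label{eq:descent}
E_tJ(\theta_{t+1})\le J(\theta_t)-\frac{\alpha_t}2|g_t|^2+\frac{\alpha_t}2|x_t|^2+\frac L2\alpha_t^2E_t|\zeta_{t+1}|^2 .
\end{equation}
By \eqref{eq:basic} and \eqref{eq:noise}, the last two terms are at most $C\alpha_tr_t^2(1+J(\theta_t))$.
Since $r_t\to0$, we get $EJ(\theta_{t+1})\le(1-K\alpha_t/4)EJ(\theta_t)+C\alpha_tr_t^2$ for large $t$.
Now apply \eqref{eq:chung}.
\end{proof}

The first theorem splits the motion into a small fluctuation, a projected error, and a slow drift.

\begin{theorem}\label{thm:dec}
Suppose $J\in\PL_0$ is $C^2$.
There exist $\F_t$-measurable points $\theta_t^*\in S_J$ and random vectors $y_t,u_t$ such that
\begin{equation}\label{eq:dec}
\theta_{t+1}-\theta_t=(y_{t+1}-y_t)-\alpha_tQ_t\xi_{t+1}+\alpha_tu_t ,
\end{equation}
where $Q_t$ is the orthogonal projection onto the kernel of $\nabla^2J(\theta_t^*)$. Moreover:
\begin{enumerate}
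\item $E|\theta_t-\theta_t^*|^2\le Cr_t^2$, and $E\max_{t\le s\le t+n}|y_s|^2\le C(1+nt^{-p})r_t^2$ for $0\le n\le2t$.
\item $\|Q_s-Q_t\|\le C\|\nabla^2J(\theta_s^*)-\nabla^2J(\theta_t^*)\|$.
\item If $\|\nabla^2J(\theta)-\nabla^2J(\theta')\|\le B|\theta-\theta'|^{\beta'}+B_0$ for all $\theta,\theta'$, where $0<\beta'\le1$, then
\[
E|u_t|\le C(Br_t^{1+\beta'}+B_0r_t),
\]
with $C$ independent of $B$ and $B_0$.
\end{enumerate}
\end{theorem}

\textbf{Remark:} The vectors $y_t,u_t$ need not be adapted. Only their moments are used.

\begin{proof}
Divide time into blocks by setting $k_1=1$ and $k_{i+1}=k_i+\lceil k_i^p\rceil$.
Then $k_{i+1}\le2k_i$, and the step sizes in a block add up to at most $2a$.
Let $z_i$ be a measurably chosen point of $S_J$ nearest to $\theta_{k_i}$, put $\theta_s^*=z_i$ for $k_i\le s<k_{i+1}$, and define
\[
R_i=\max_{k_i\le s\le k_{i+1}}|\theta_s-z_i| .
\]
Since $|g_s|\le L|\theta_s-z_i|$, the discrete Gronwall inequality gives
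\[
R_i\le C\rho(\theta_{k_i})+C\max_{k_i\le s<k_{i+1}}\Big|\sum_{k=k_i}^s\alpha_k\xi_{k+1}\Big| .
\]
Hence $ER_i^2\le Cr_{k_i}^2$, by Lemma \ref{lem:last} and Doob's inequality.
Note also that $|\theta_{k_{i+1}}-z_{i+1}|\le R_i$, so that $|z_{i+1}-z_i|\le2R_i$.

Let $A_i=\nabla^2J(z_i)$, let $A_i^+$ be its pseudo-inverse, and let $P_i=A_i^+A_i$.
Expanding (PL) at $z_i$ along an eigenvector with eigenvalue $l\ge0$ gives $l^2\ge Kl/2$.
So the spectrum of $A_i$ lies in $\{0\}\cup[K/2,L]$.
The scalar functions that define $A_i^+$ and $P_i$ are Lipschitz on this set, and a Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm.
This proves Item 2, and shows that $\|A_{i+1}^+-A_i^+\|\le C\|A_{i+1}-A_i\|$.

Put $\Gamma_i=R_i(BR_i^{\beta'}+B_0)$.
For $k_i\le s\le k_{i+1}$, Taylor's formula gives $|g_s-A_i(\theta_s-z_i)|\le\Gamma_i$. Therefore
\[
|(I-P_i)g_s|\le\Gamma_i,\qquad |P_i(\theta_s-z_i)-A_i^+g_s|\le C\Gamma_i .
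\]
At $s=k_{i+1}$ we have in the same way $|P_{i+1}(\theta_s-z_{i+1})-A_{i+1}^+g_s|\le C\Gamma_i$.
Since $|g_s|\le LR_i$, the mismatch
\[
m_i=P_{i+1}(\theta_{k_{i+1}}-z_{i+1})-P_i(\theta_{k_{i+1}}-z_i)
\]
satisfies $|m_i|\le C\Gamma_i$. Clearly also $|m_i|\le2R_i$.
For $k_i\le s<k_{i+1}$, define
\[
y_s=P_i(\theta_s-z_i)+\frac{s-k_i}{k_{i+1}-k_i}\,m_i,\qquad
u_s=-(I-P_i)g_s-\frac{m_i}{\alpha_s(k_{i+1}-k_i)} .
\]
The formula for $y_s$ remains valid at $s=k_{i+1}$, and \eqref{eq:dec} follows from \eqref{eq:sgd}.
We have $|u_s|\le C\Gamma_i$, which gives Item 3 because $1+\beta'\le2$.
Finally, $|y_s|\le3R_i$, and the interval $[t,t+n]$ meets $O(1+nt^{-p})$ blocks. This gives Item 1.
\end{proof}

Next we turn to the averages. Define
\[
\Pi_{t,s}=\prod_{k=s+1}^t(1-b_k),\qquad w_{t,s}=b_s\Pi_{t,s}=\Pi_{t,s}-\Pi_{t,s-1}.
\]
Then $\tb_t=\sum_{s\le t}w_{t,s}\theta_s$.
Define the \textbf{averaged gradient} $\bar g_t$ and the \textbf{spread} $\sigma_t$ by
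\[
\bar g_t=\sum_{s\le t}w_{t,s}g_s,\qquad \sigma_t^2=\sum_{s\le t}w_{t,s}|\theta_s-\tb_t|^2 .
\]

\begin{lemma}\label{lem:w}
\begin{enumerate}
\item If $l<1$, then $\sum_{s\le t}w_{t,s}s^{-l}\le Ct^{-l}$.
\item If $l<1/2$, then $\sum_{s\le t}b_s\Pi_{t,s}^{1/2}s^{-l}\le Ct^{-l}$.
\item Let $T=t+n_t$ and $s\in I_t$. Then $\Pi_{T,s}\ge c$, and
\[
w_{s,k}\le Cw_{T,k},\qquad \sigma_s+|\tb_s-\tb_T|\le C\sigma_T,\qquad \sum_{k=t+1}^Tb_k|\theta_k-\tb_{k-1}|^2\le C\sigma_T^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $b_k\ge1/k$, we have $\Pi_{t,s}\le s/t$.
For $m\in\{1,1/2\}$, let $S$ be a random index in $\{1,\dots,t\}$ with distribution function $\Pi_{t,s}^m$.
Then $P(S\le x)\le(x/t)^m$, and so $ES^{-l}\le Ct^{-l}$ for $l<m$.
With $m=1$ this is Item 1.
With $m=1/2$ it gives Item 2, because $b_s\Pi_{t,s}^{1/2}\le2(\Pi_{t,s}^{1/2}-\Pi_{t,s-1}^{1/2})$.

The numbers $b_{t+1},\dots,b_T$ are at most $2^{-1/2}$ and add up to at most one, so $\Pi_{T,s}\ge c$.
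As $w_{T,k}=\Pi_{T,s}w_{s,k}$, it follows that
$\sigma_s^2+|\tb_s-\tb_T|^2=\sum_kw_{s,k}|\theta_k-\tb_T|^2\le C\sigma_T^2$.
The last bound follows from this and from $b_k\le Cw_{T,k}$ for $k\in I_t$.
\end{proof}

\begin{theorem}\label{thm:spread}
Suppose $J\in\PL_\beta$, where $0\le\beta\le1$. Then
\[
E\sigma_t\le C\Delta_t,\qquad E\max_{s\in I_t}|\bar g_s|\le Cv_t .
\]
\end{theorem}

\begin{proof}
If $\beta>0$, use Theorem \ref{thm:dec} with $\beta'=\beta$ and $B_0=0$.
If $\beta=0$, use \eqref{eq:dec} with $y_t=0$, $Q_t=I$ and $u_t=-g_t$.
In both cases $E(|u_t|+|x_t|)\le Cv_t$.

The spread is a seminorm of the sequence $(\theta_s)_{s\le t}$ that vanishes on constants, so the terms of \eqref{eq:dec} can be treated separately.
By Lemma \ref{lem:w}, the spread of $(y_s)$ has second moment at most $\sum_sw_{t,s}E|y_s|^2\le Cr_t^2$.
The spread of the martingale $Z_s=\sum_{k<s}\alpha_kQ_k\zeta_{k+1}$ has second moment at most
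\[
\sum_sw_{t,s}E|Z_t-Z_s|^2\le C\sum_{k<t}\Pi_{t,k}\alpha_k^2k^{2\delta}\le C\sum_kw_{t,k}N_kr_k^2\le CN_tr_t^2 .
\]
A sequence with a single unit jump between $k$ and $k+1$ has spread at most $\Pi_{t,k}^{1/2}$.
Since $\alpha_k=ab_kN_k$, we obtain
\begin{equation}\label{eq:spread}
E\sigma_t\le C\sqrt{N_t}\,r_t+C\sum_{k<t}b_k\Pi_{t,k}^{1/2}N_k\,E(|u_k|+|x_k|).
\end{equation}
(This inequality holds for either choice of decomposition, whenever it is available.)
As $N_kv_k=k^{-\nu}$ and $\nu<1/2$, the first claim follows from Lemma \ref{lem:w} and \eqref{eq:rel}.

Next, \eqref{eq:sgd} and \eqref{eq:dec} imply that
\begin{equation}\label{eq:g}
g_k=\frac{y_k-y_{k+1}}{\alpha_k}-(I-Q_k)(x_k+\zeta_{k+1})-u_k .
\end{equation}
Let $T=t+n_t$. For $s\in I_t$ we have $|\bar g_s|\le C|\sum_{k\le s}w_{T,k}g_k|$.
The terms with $x_k$ and $u_k$ contribute at most $C\sum_{k\le T}w_{T,k}(|x_k|+|u_k|)$, which has mean $O(v_t)$.
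Since $w_{T,k}\le k^{1-q}/T\le T^{-q}$, Doob's inequality bounds the second moment of the largest martingale contribution by
$C\sum_kw_{T,k}^2k^{2\delta}\le CT^{2\delta-q}\le Cv_t^2$.

For the remaining term, put $c_k=w_{T,k}/\alpha_k$ and $c_0=0$.
For $k\ge2$,
\[
c_{k-1}/c_k=(1-b_k)\big(k/(k-1)\big)^{q-p}=1+O(b_k).
\]
Hence $|c_k-c_{k-1}|\le Cw_{T,k}/N_k$ for all $k\ge1$.
Summation by parts gives, for $s\in I_t$,
\begin{equation}\label{eq:abel}
\Big|\sum_{k\le s}c_k(y_k-y_{k+1})\Big|\le C\sum_{k\le T}w_{T,k}\frac{|y_k|}{N_k}+C\frac{|y_{s+1}|}{N_t}.
\end{equation}
The first term on the right has mean $O(r_t/N_t)$, by Lemma \ref{lem:w}.
The maximum of the second over $s\in I_t$ has mean $O(r_t/\sqrt{N_t})$, by Item 1 of Theorem \ref{thm:dec}.
Both are $O(v_t)$, by \eqref{eq:rel}.
\end{proof}

\section{Convergence Rates of Averaged SGD}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Suppose $J\in\PL_\beta$ with $0\le\beta\le1$, that \eqref{eq:noise} and \eqref{eq:steps} hold, and that $p<q\le1$.
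\begin{enumerate}
\item We have $E(\Err_t^{1/4})\le Ct^{-\lambda^*/4}$. In particular, $t^{\lambda^*}\Err_t$ is bounded in probability.
\item If $q=1$, then $J(\tb_t)=o(t^{-\lambda})$ almost surely for every $\lambda<\lambda^*$.
\end{enumerate}
\end{theorem}

\textbf{Remarks}
\begin{enumerate}
\item By \eqref{eq:basic}, the same bounds apply to $|\nabla J(\tb_t)|^2$ and to $\rho(\tb_t)^2$.
\item If $S_J$ is convex, then so is $\rho^2$, and \eqref{eq:basic} gives $J(\tb_t)\le(2L/K)\sum_sw_{t,s}J(\theta_s)$.
Hence $EJ(\tb_t)=O(r_t^2)$, as for the last iterate.
So any loss in the exponent is due to the nonconvexity of $S_J$.
\item For $\beta=0$, the formula reduces to
\[
\lambda^*=\min\{p-2\delta,2\gamma\}-2(q-p).
\]
Thus the bound in Lemma \ref{lem:last} gets multiplied by $N_t^2$.
\end{enumerate}

\begin{proof}
By (S1), $|\nabla J(\tb_s)-\bar g_s|\le L\sigma_s$.
If $\beta>0$, expand each $g_k$ to first order around $\tb_s$.
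The linear terms average to zero, so the same difference is at most
$C\sum_kw_{s,k}|\theta_k-\tb_s|^{1+\beta}\le C\sigma_s^{1+\beta}$.
With $T=t+n_t$, (PL) and Lemma \ref{lem:w} now give
\[
\Err_t^{1/2}\le C\max_{s\in I_t}|\bar g_s|+C\omega(\sigma_T).
\]
Let $Z=1+\max_{s\in I_t}|\bar g_s|/v_t+\sigma_T/\Delta_t$. Then $EZ\le C$ by Theorem \ref{thm:spread}.
Since $\omega(Z\Delta_t)\le Z^2\omega(\Delta_t)$, it follows from \eqref{eq:rel} that $\Err_t\le CZ^4t^{-\lambda^*}$.
This proves Item 1.

If $q=1$, the intervals $I_t$ with $t=1,2,4,\dots$ cover all positive integers.
Item 2 follows by applying Markov's inequality and the Borel--Cantelli lemma along this sequence.
\end{proof}

The next two corollaries evaluate $\lambda^*$ in the classical case.

\begin{corollary}\label{cor:1}
Suppose $\gamma=\infty$, $\delta=0$ and $q=1$.
Then $\lambda^*=3p-2$ for $\beta=0$, and $\lambda^*=\min\{1,4p-2\}$ for $\beta=1$. In general,
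\[
\lambda^*>0\iff p>\frac2{3+\beta},\qquad
\lambda^*>p\iff p>\frac{1+\beta}{1+2\beta},\qquad
\lambda^*=1\iff p\ge\frac{2+\beta}{2+2\beta}.
\]
\end{corollary}

\begin{proof}
Here $2\nu=\min\{2p-1,(3+\beta)p-2\}$.
This gives the case $\beta=0$ and the first equivalence.
We always have $\lambda^*\le\min\{1,(1+\beta)(2p-1)\}$, with equality if $p\ge1/(1+\beta)$.
This gives the case $\beta=1$.
It also gives the other two equivalences, because both thresholds are at least $1/(1+\beta)$.
\end{proof}

\begin{corollary}\label{cor:2}
Suppose $\gamma=\infty$ and $\delta=0$.
If $\beta=0$, then $\lambda^*=3p-2q<p$ for every $q\in(p,1]$.
If $\beta>0$, then the largest value of $\lambda^*$ over $q\in(p,1]$ is
\[
q^*=\min\Big\{1,\frac{2p(1+\beta)}{2+\beta}\Big\},
\]
and it is attained at $q=q^*$.
\end{corollary}

\begin{proof}
The first statement follows from Remark 3.
For the second, note that $\lambda^*\le\min\{q,(1+\beta)(2p-q)\}\le q^*$.
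At $q=q^*$ we have $q\le(1+\beta)p$, so that $\kappa=q/2$ and both inequalities are equalities.
\end{proof}

\section{Sharpness of the Rates}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose $0\le\beta\le1$, that \eqref{eq:steps} holds, and that $p<q\le1$.
Then there exist a $C^2$ function $J\in\PL_\beta$ on $\R^2$, errors satisfying \eqref{eq:noise}, and deterministic times $t_j\to\infty$ such that the following hold almost surely when $\theta_1=0$.
\begin{enumerate}
\item $J(\theta_t)=O(r_t^2\log t)$.
\item $\Err_{t_j}\ge t_j^{-\lambda^*}(\log t_j)^{-C}$ for all large $j$.
In particular, $\limsup_tt^\lambda J(\tb_t)=\infty$ for every $\lambda>\lambda^*$.
\end{enumerate}
If $\gamma=\infty$, $\delta=0$, and either $\beta=0$ or $(1+\beta)p\ge q$, then the errors are i.i.d.\ Gaussian with zero mean and nonsingular covariance.
\end{theorem}

\textbf{Remark:} Taking $\beta=0$, $q=1$, $p<2/3$ and $\lambda=0$ gives the divergence announced in Section \ref{sec:contrib}.

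The rest of the section contains the proof.
We choose the errors and the function, show that the iterates travel along $S_J$, and then show that their average must leave $S_J$.

\subsection{Choice of the Errors}

Identify $\R^2$ with $\mathbb C$.
Let $G,G_2,G_3,\dots$ be i.i.d.\ centered Gaussian vectors with covariance
$\frac14\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.
In complex notation, $E|G|^2=1$ and $EG^2=\ii/2$.
There are three cases, one for each term in \eqref{eq:kappa}.
\begin{enumerate}
\item[(W)] \textit{Random walk:} $\kappa=q/2-\delta$. Take $\xi_{t+1}=t^\delta G_{t+1}$.
\item[(B)] \textit{Bias:} $\kappa=\gamma<q/2-\delta$. Take $\xi_{t+1}=-t^{-\gamma}$.
\item[(R)] \textit{Ratchet:} $\kappa<\min\{q/2-\delta,\gamma\}$. Take $\xi_{t+1}=t^\delta\upsilon_tG_{t+1}$, where $\upsilon_t$ is $\F_t$-measurable and $|\upsilon_t|=1$.
If $\beta=0$, then $\upsilon_t=1$. Otherwise $\upsilon_t$ is specified in the proof of Lemma \ref{lem:travel}.
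\end{enumerate}
The following facts are read off from \eqref{eq:steps} and \eqref{eq:kappa}.
In cases (W) and (B), $\nu>0$.
In case (W), $\beta>0$, and in case (R), $\beta<1$.
In cases (W) and (R), $r_t=t^{\delta-p/2}$.

\begin{lemma}\label{lem:path}
With these errors, $J(\theta_t)=O(r_t^2\log t)$ almost surely for every $J\in\PL_0$.
\end{lemma}

\begin{proof}
Choose $t_0$ with $\alpha_{t_0}\le\min\{1,1/L\}$, and define $Z_{t_0}=0$ and $Z_{t+1}=(1-\alpha_t)Z_t-\alpha_t\xi_{t+1}$.
In case (B), $|Z_t|=O(t^{-\gamma})$ by \eqref{eq:chung}.
In the other cases, each coordinate of $Z_t$ is a sum of conditionally centered Gaussian terms.
It is therefore sub-Gaussian, with variance parameter $O(r_t^2)$ by \eqref{eq:chung}.
So in all cases $|Z_t|^2=O(r_t^2\log t)$ almost surely.

The sequence $\theta_t'=\theta_t-Z_t$ satisfies $\theta'_{t+1}=\theta'_t-\alpha_t(g_t-Z_t)$, and $g_t-Z_t$ differs from $\nabla J(\theta_t')$ by at most $(L+1)|Z_t|$.
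As in \eqref{eq:descent},
\[
J(\theta'_{t+1})\le(1-K\alpha_t/2)J(\theta'_t)+C\alpha_t|Z_t|^2 .
\]
Apply \eqref{eq:chung} on each sample path, and note that $\sqrt J$ is Lipschitz-continuous by \eqref{eq:basic}.
\end{proof}

This proves Item 1 of Theorem \ref{thm:lower}.
Now fix a large integer $t_1$, and integers $t_{j+1}\ge\exp(\exp(t_j))$.
When discussing \textbf{stage $j$}, we write
\[
t=t_j,\qquad T=t+n_t,\qquad \Lambda=\log t,
\]
and drop the subscript $t$ from $\alpha_t,n_t,r_t,N_t,v_t,\Delta_t$.
The notation $A\ll B$ means that $A\le t^{-c}B$ for some $c>0$ and all large $j$.
Powers of $\Lambda$ do not affect this relation.
A statement holds \textbf{eventually} if, almost surely, it holds for all large $j$.
Since $\sum_j1/\log t_j<\infty$, a nonnegative random variable attached to stage $j$ is eventually at most $\Lambda$ times its mean.

\subsection{Choice of the Objective Function}\label{ssec:J}

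Fix a smooth function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$.
A \textbf{ripple} with scale $\ell>0$ and amplitude $\epsilon>0$ is the map
\[
\Phi_{\ell,\epsilon}(\theta)=\theta+\epsilon\ell\,\chi(\Im\theta/\ell)\,(e^{\ii\theta/\ell}-1).
\]
It is holomorphic for $|\Im\theta|<\ell$.
The difference $\Phi_{\ell,\epsilon}(\theta)-\theta$ is at most $C\epsilon\min\{\ell,|\theta|\}$ in modulus, and its derivatives of order $k\le3$ are $O(\epsilon\ell^{1-k})$.

\begin{lemma}\label{lem:ripple}
There is an absolute constant $\epsilon_0>0$ with the following property.
Let $\Phi_1,\dots,\Phi_M$ be ripples with scales $\ell_1\ge\dots\ge\ell_M$ and with $\sum_i\epsilon_i\le\epsilon_0$.
Put $F=\Phi_M\circ\dots\circ\Phi_1$ and $J=\frac12(\Im F)^2$. Then, with absolute constants:
\begin{enumerate}
\item $F-\mathrm{id}$ is $\frac1{10}$-Lipschitz, and $\|\nabla^k(F-\mathrm{id})\|\le C\sum_i\epsilon_i\ell_i^{1-k}$ for $0\le k\le3$.
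Omitting $\Phi_i$ changes $F(\theta)$ by at most $C\epsilon_i|\theta|$.
\item On the set $\{|\Im F|<\ell_M/2\}$, each $\Phi_i$ is evaluated in the strip $|\Im\theta|<\ell_i$. Hence $F$ is holomorphic on this set.
\item $J\in\PL_0$, and $\|\nabla^2J(\theta)-\nabla^2J(\theta')\|\le C\sum_i\epsilon_i\min\{1,|\theta-\theta'|/\ell_i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_{[i]}=\Phi_i\circ\dots\circ\Phi_1$ and $F_{[0]}=\mathrm{id}$.
Then $\|\nabla F_{[i]}-I\|\le\prod_l(1+C\epsilon_l)-1\le1/10$ if $\epsilon_0$ is small.
The chain rule gives
\begin{align*}
\|\nabla^2F_{[i]}\|&\le(1+C\epsilon_i)\|\nabla^2F_{[i-1]}\|+C\epsilon_i\ell_i^{-1},\\
\|\nabla^3F_{[i]}\|&\le(1+C\epsilon_i)\|\nabla^3F_{[i-1]}\|+C\epsilon_i\ell_i^{-1}\|\nabla^2F_{[i-1]}\|+C\epsilon_i\ell_i^{-2}.
\end{align*}
Since the scales decrease, these imply the bounds for $k=2,3$.
The bound for $k=0$ follows by adding the displacements.
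Every composition of some of the ripples fixes zero and is $1.1$-Lipschitz, which gives the last part of Item 1.
Item 2 holds because $|F-F_{[i-1]}|\le C\epsilon_0\ell_i\le\ell_i/2$.

For Item 3, note that $J(0)=0$, and that $|\nabla\Im F|\ge0.9$ gives (PL) with $K=1$. Moreover,
\[
\tfrac12(\Im F_{[i]})^2-\tfrac12(\Im F_{[i-1]})^2=\epsilon_i\ell_i^2\,\Gamma_i(F_{[i-1]}/\ell_i),
\]
where $\Gamma_i(z)=f(z)\Im z+\frac12\epsilon_if(z)^2$ and $f(z)=\chi(\Im z)e^{-\Im z}\sin(\Re z)$.
The derivatives of $\Gamma_i$ up to order three are uniformly bounded, and $\|\nabla^kF_{[i-1]}\|\le C\ell_i^{1-k}$ for $k=1,2,3$.
So this difference has second derivatives $O(\epsilon_i)$ and third derivatives $O(\epsilon_i/\ell_i)$.
Summing over $i$ gives (S1) and the stated modulus of continuity.
\end{proof}

If $\lambda^*=2\kappa$, we take $J(\theta)=\frac12|\theta|^2$. This case is settled in Section \ref{ssec:end}.
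Until then we assume $\lambda^*<2\kappa$, which means that
\begin{equation}\label{eq:gap}
v\ll\omega(\Delta).
\end{equation}
The function will have the form $J=\frac12H^2$, where $H(\theta)-\Im\theta$ is $\frac1{10}$-Lipschitz.

\medskip\noindent\textbf{The case $\beta=1$:}
Take $H(\theta)=\Im\theta-\frac1{10}\sqrt{1+|\theta|^2}$.
Its derivatives of order $k\le3$ are $O((1+|\theta|)^{1-k})$, and $|\nabla H|\ge0.9$, so $J\in\PL_1$.
At each stage put $D=\Delta$.

\medskip\noindent\textbf{The case $\beta<1$:}
Each stage contributes one or two ripples.
In case (R) only, stage $j$ contributes a \textit{fine} ripple $\Phi_{h,\eta}$, with
\[
h=r\Lambda^m,\qquad \eta=h^\beta/\Lambda,\qquad m=10/(1-\beta)^2 .
\]
Its role is to propel the iterates. Define
\[
D=\begin{cases}\Delta&\text{in cases (W) and (B)},\\ Nr^2\eta/h=\Delta\Lambda^{-1-m(1-\beta)}&\text{in case (R)}.\end{cases}
\]
In all three cases, stage $j$ contributes a \textit{coarse} ripple $\Phi_{\ell,\epsilon}$, with
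\[
\ell=D\Lambda^{-3},\qquad \epsilon=\min\{1,\ell^\beta\}/\Lambda .
\]
Its role is to bend $S_J$.
Its height $\epsilon\ell$ equals $\omega(\ell)/\Lambda$, which is at least $\omega(\Delta)\Lambda^{-C}$.
From \eqref{eq:rel} and \eqref{eq:gap},
\begin{equation}\label{eq:scales}
r\ll\ell,\qquad v\ll\epsilon\ell,\qquad\text{and in case (R),}\qquad h\ll\ell,\qquad \sqrt N\,r\ll D .
\end{equation}

If $t_1$ is large enough, all the amplitudes add up to at most $\epsilon_0$.
Moreover, as seen from stage $j$, the scales of all earlier stages lie in $[1/\Lambda,\Lambda]$, and the amplitudes of all later stages add up to $O(e^{-t})$.

Let $F_j$ be the composition of the ripples of stages $1,\dots,j$, ordered as in Lemma \ref{lem:ripple}, and let $J_j=\frac12(\Im F_j)^2$.
By that lemma, $F_j$ converges locally uniformly to a map $F$. Put $H=\Im F$ and $J=\frac12H^2$.
The Hessians of the $J_j$ are uniformly bounded and equicontinuous.
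Hence $J$ is $C^2$ and satisfies Item 3 of Lemma \ref{lem:ripple}, with the sum taken over all ripples.
Each term of this sum that belongs to stage $j$ is at most $|\theta-\theta'|^\beta/\log t_j$.
Therefore $J\in\PL_\beta$. We also have
\begin{equation}\label{eq:tail}
|F(\theta)-F_j(\theta)|\le Ce^{-t}|\theta|,\qquad |\nabla J(\theta)-\nabla J_j(\theta)|\le Ce^{-t/2}|\theta| .
\end{equation}
The second bound follows from $|J-J_j|\le Ce^{-t}|\theta|^2$ and the bound on the Hessians, by taking a difference quotient with increment $e^{-t/2}|\theta|$.

Let $B_j$ be the sum of the ratios of amplitude to scale over the ripples of stages $1,\dots,j$. If $\beta=1$, put $B_j=1$.
Item 3 of Theorem \ref{thm:dec}, with $\beta'=1$, gives
\begin{equation}\label{eq:u}
E|u_s|\le C(B_jr_s^2+e^{-t})\qquad\text{for all }s.
\end{equation}
In cases (W) and (B), $B_j\le2\Lambda^3D^{\beta-1}$.
In case (R), $B_j-\eta/h\ll\eta/h$.

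Finally, Lemma \ref{lem:path} and Gaussian tail bounds show that eventually
\begin{equation}\label{eq:apriori}
|H(\theta_s)|+|g_s|\le\Lambda r\ \text{ and }\ |G_{s+1}|\le\Lambda\ \text{ for }s\in I_t,\qquad |\theta_s|\le t\ \text{ for }s\le T .
\end{equation}
The last bound comes from summing the increments in \eqref{eq:sgd}, since $p-\delta>1/2$.
It makes the errors in \eqref{eq:tail} exponentially small at all iterates and averages up to time $T$.

\subsection{Motion along the Set of Minimizers}

The next lemma is the source of the drift under i.i.d.\ errors.
Let $\phi(z)=z+\eta(e^{\ii z}-1)$ for $|\Im z|<1$, and define
\[
a_1(z,\tau)=\Re(\tau\phi''(z)),\qquad a_2(z,\tau)=\tfrac12\big[|\phi'(z)|^2+\Re(\tau\phi'(z)^2)\big].
\]
Here $\tau$ is a complex parameter with $|\tau|\le1/2$ and $\Im\tau\ge1/4$.

\begin{lemma}\label{lem:corr}
For all small $\eta>0$ there is a smooth real function $\Psi(x,\tau)$, $x\in\R$, such that:
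\begin{enumerate}
\item $\Psi(x,\tau)-x$ and its derivatives up to order three are bounded, uniformly in $\eta$.
\item If $\phi(z)=x$ is real, then $\Psi_x(x,\tau)a_1(z,\tau)+\Psi_{xx}(x,\tau)a_2(z,\tau)\ge c\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z(x)=\phi^{-1}(x)$.
Then $z(x)-x$ is $2\pi$-periodic, and it is $O(\eta)$ together with each of its derivatives.
Write $\phi'(z(x))=\exp(\varphi(x)+\ii\psi(x))$, where $\varphi$ and $\psi$ are real and periodic. Then
\[
\varphi'(x)=-\eta\cos x+O(\eta^2),\qquad \psi(x)=\eta\cos x+O(\eta^2).
\]
Since $z'=1/\phi'$, we have $\phi''=(\varphi'+\ii\psi')(\phi')^2$ at $z(x)$.
Put $f(\psi)=1+\Re(\tau e^{2\ii\psi})\ge1/2$. Then at $z(x)$,
\[
a_1=e^{2\varphi}\big[\varphi'(f(\psi)-1)+\tfrac12\psi'f'(\psi)\big],\qquad a_2=\tfrac12e^{2\varphi}f(\psi),
\]
so that
\[
\frac{a_1}{a_2}=\frac{d}{dx}\big[2\varphi+\log f(\psi)\big]-\frac{2\varphi'}{f(\psi)} .
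\]
Let $\mathcal M$ be the mean of $a_1/a_2$ over a period.
Derivatives of periodic functions have mean zero, and $f'(0)=-2\Im\tau$. Hence
\[
\mathcal M=-\frac1\pi\int_0^{2\pi}\varphi'\Big[\frac1{f(\psi)}-\frac1{f(0)}\Big]dx
=\frac{2\eta^2\Im\tau}{(1+\Re\tau)^2}+O(\eta^3)\ge c\eta^2 .
\]
The function $\exp\int_0^x(\mathcal M-a_1/a_2)$ is periodic.
Let $\Psi_x$ be this function divided by its mean, and let $\Psi(0,\tau)=0$.
Then $\Psi-x$ is periodic, Item 1 holds, and $\Psi_xa_1+\Psi_{xx}a_2=\mathcal Ma_2\Psi_x\ge c\eta^2$.
\end{proof}

Let $I^-$ and $I^+$ consist of the first and the last $\lfloor n/3\rfloor$ elements of $\{t+1,\dots,T\}$, and define
\[
\Theta^\pm=\sum_{s\in I^\pm}b_s\theta_s\Big/\sum_{s\in I^\pm}b_s .
\]

\begin{lemma}\label{lem:travel}
For the function constructed in Section \ref{ssec:J}, eventually $|\Theta^+-\Theta^-|\ge D\Lambda^{-2}$.
\end{lemma}

\begin{proof}
\textit{Cases (W) and (B).}
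We can write $\Theta^+-\Theta^-=\sum_{s=t+1}^{T-1}c_s(\theta_{s+1}-\theta_s)$, with deterministic $c_s\in[0,1]$ that equal one between $I^-$ and $I^+$.
Substitute \eqref{eq:dec}.
The terms with $y_s$ give a difference of two averages, whose norm has mean $O(r)\ll D$.
By \eqref{eq:u}, the terms with $u_s$ have total mean $O(\Lambda^3D^{\beta-1}Nr^2+Ne^{-t})$.
If $\beta>0$, this is $\ll D$ because $Nr^2\le D^2$ and $D\ll1$.
If $\beta=0$, we are in case (B) with $Nr^2=D^2/N$, and the conclusion is the same.
So it is enough to consider
\[
S=-\sum_sc_s\alpha_sQ_s\xi_{s+1}.
\]
Since $H-\Im\theta$ is $\frac1{10}$-Lipschitz, $S_J$ is a Lipschitz graph over the real axis.
At each of its points, the kernel of $\nabla^2J$ is therefore a line, spanned by a unit vector whose imaginary part is at most $1/10$ in modulus.
In case (B) this gives $\Re S\ge cNt^{-\gamma}=cD$.

In case (W), $D=\sqrt N\,r$.
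Theorem \ref{thm:dec} and the estimate just made give $E|\theta_s^*-\theta_t^*|\le CD$ for $s\in I_t$, and hence $E\|Q_s-Q_t\|^2\le CD^\beta$.
Replacing each $Q_s$ by $Q_t$ thus changes $S$ by $O(D^{1+\beta/2})\ll D$ in $L^2$.
After this replacement, and conditionally on $\F_t$, $S$ is a one-dimensional Gaussian variable with standard deviation at least $cD$.
Its modulus is below $2D\Lambda^{-2}$ with probability $O(\Lambda^{-2})$, which is summable over $j$.

\textit{Case (R).}
Write $F_j=\Phi_{h,\eta}\circ F^\circ$.
All the scales in $F^\circ$ are at least $h'=\min\{\ell,1/\Lambda\}$, and $h\ll h'$.
Consider the tube
\[
\U=\{\theta:|\Im F_j(\theta)|<2\Lambda r\}.
\]
By Lemma \ref{lem:ripple}, $F_j=h\phi(F^\circ/h)$ is holomorphic on $\U$.
Also, $F^\circ$ is holomorphic on the disc of radius $h'/4$ around each point of $\U$.
Its derivative $W$ satisfies $|W-1|\le1/10$ there, so Cauchy's estimates give $|W^{(k)}|\le C(h')^{-k}$ on $\U$ for $k\le3$.
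With $z=F^\circ(\theta)/h$, we have
\begin{equation}\label{eq:F2}
F_j'=\phi'(z)W,\qquad F_j''=\phi''(z)W^2/h+\phi'(z)W' .
\end{equation}

We claim that there exist a smooth real function $V$ and a measurable function $\upsilon$ of modulus one such that, on $\U$,
\begin{gather}
|V-\Re F_j|\le Ch,\qquad |\nabla V|\le C,\qquad \|\nabla^kV\|\le C\Lambda\eta h^{1-k}\quad(k=2,3),\label{eq:V1}\\
|\langle\nabla V,\nabla J_j\rangle|\ll r^2\eta/h,\qquad E\,\nabla^2V[\upsilon G,\upsilon G]\ge c\eta/(h\Lambda).\label{eq:V2}
\end{gather}

If $\beta>0$, take $V=\Re F_j$.
Then \eqref{eq:V1} follows from Lemma \ref{lem:ripple}, and $\langle\nabla V,\nabla J_j\rangle=0$ by the Cauchy--Riemann equations.
Since $|W'|\le C(B_j-\eta/h)\ll\eta/h$, \eqref{eq:F2} gives $|F_j''|\ge c\eta/h$.
Choose $\upsilon$ so that $\ii F_j''\upsilon^2$ is real and positive. Then
\[
E\,\nabla^2V[\upsilon G,\upsilon G]=\Re(F_j''\upsilon^2EG^2)=|F_j''|/2 ,
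\]
as required.
We set $\upsilon_s=\upsilon(\theta_s)$ whenever $s\in I_t$ and $\theta_s\in\U$ at a sufficiently late stage, and $\upsilon_s=1$ otherwise.

If $\beta=0$, then $\eta=1/\Lambda$. Take $\upsilon=1$, and
\[
V(\theta)=h\,\Psi\big(\Re F_j(\theta)/h,\ \tau(\theta)\big),\qquad \tau=\frac{\ii W^2}{2|W|^2}.
\]
Note that $|\tau|=1/2$, $\Im\tau\ge1/4$, and $\|\nabla^k\tau\|\le C(h')^{-k}$.
So \eqref{eq:V1} follows from Lemma \ref{lem:corr}.
Also $\nabla V=\Psi_x\nabla\Re F_j+O(h/h')$, which gives
$|\langle\nabla V,\nabla J_j\rangle|\le C\Lambda rh/h'\ll r^2\eta/h$.
Next, $E|WG|^2=|W|^2$ and $E(WG)^2=|W|^2\tau$. By \eqref{eq:F2},
\begin{align*}
E\,\nabla^2V[G,G]&=\Psi_x\,E\Re(F_j''G^2)+h^{-1}\Psi_{xx}\,E\big(\Re(F_j'G)\big)^2+O(1/h')\\
&=\frac{|W|^2}h\big[\Psi_xa_1(z,\tau)+\Psi_{xx}a_2(z,\tau)\big]+O(1/h').
\end{align*}
Here $\Psi$ is evaluated at $x=\Re\phi(z)$, and $|\phi(z)-x|\le2\Lambda^{1-m}$.
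By Lemma \ref{lem:corr}, the bracket is at least $c\Lambda^{-2}-C\Lambda^{1-m}$.
Since $m\ge10$, the claim is proved.

Now expand $V(\theta_{s+1})-V(\theta_s)$ for $t\le s<T$.
By \eqref{eq:apriori}, eventually each step has length $O(\Lambda\alpha t^\delta)=O(\Lambda\sqrt\alpha\,r)$, and the segment from $\theta_s$ to $\theta_{s+1}$ lies in $\U$.
The quantities $D/n$, $\alpha r^2\eta/h$ and $\alpha^2t^{2\delta}\eta/h$ have the same order.
The first-order term $\alpha_s\langle\nabla V,g_s\rangle$ is $\ll D/n$ in modulus, by \eqref{eq:V2} and \eqref{eq:tail}.
The second-order terms that contain $g_s$, and the third-order remainder, are $O(\Lambda^4\sqrt\alpha\,D/n)$, by \eqref{eq:V1}.
Hence, up to an error $\ll D/n$,
\[
V(\theta_{s+1})-V(\theta_s)=-\alpha_s\langle\nabla V(\theta_s),\xi_{s+1}\rangle+\tfrac12\alpha_s^2\nabla^2V(\theta_s)[\xi_{s+1},\xi_{s+1}].
\]
Define the right side to be zero when $\theta_s\notin\U$.
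When $\theta_s\in\U$, its conditional mean is at least $cD/(n\Lambda)$ by \eqref{eq:V2}.
Its conditional variance is always $O(\alpha^2t^{2\delta})$.
By Doob's inequality, the largest centered partial sum has $L^2$ norm $O(\sqrt N\,r)\ll D$.
Therefore, eventually,
\[
V(\theta_{s'})-V(\theta_s)\ge cD/\Lambda\qquad\text{for all }s\in I^-,\ s'\in I^+ .
\]
Since $h\ll D$, the same holds with $\Re F_j$ in place of $V$, whereas $|\Im F_j|\ll D$ on $\U$.
As $F_j-\mathrm{id}$ is $\frac1{10}$-Lipschitz, it follows that $\Re(\theta_{s'}-\theta_s)\ge cD/\Lambda$.
Averaging over $s$ and $s'$ proves the lemma.
\end{proof}

\subsection{Failure of the Average}\label{ssec:end}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Item 1 is Lemma \ref{lem:path}, and the statement about i.i.d.\ errors follows from our choice of the errors.
It remains to prove Item 2.

\textit{The case $\lambda^*=2\kappa$.}
Here $\kappa\le(1+\beta)\nu<(1+\beta)(p/2-\delta)$, so we are in case (W) or (B).
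For $J=\frac12|\theta|^2$ we have $g_k=y_k=\theta_k$, $Q_k=0$ and $u_k=0$.
By \eqref{eq:g} and \eqref{eq:abel} with $s=T$,
\[
E\Big|\tb_T+\sum_kw_{T,k}\xi_{k+1}\Big|\le Cr/N\ll v .
\]
In case (B) the sum has modulus at least $T^{-\gamma}\ge cv$.
In case (W) its real part is Gaussian with standard deviation at least $cv$.
So eventually $|\tb_T|\ge v/\Lambda$, which is Item 2.

In the remaining cases \eqref{eq:gap} holds.
By Theorem \ref{thm:spread}, eventually
\begin{equation}\label{eq:ev}
\sigma_T\le C\Lambda\Delta,\qquad \max_{s\in I_t}|\bar g_s|\le C\Lambda v .
\end{equation}

\textit{The case $\beta=1$.}
By \eqref{eq:steps}, the series $\sum\alpha_s^2s^{2\delta}$, $\sum\alpha_ss^{-\gamma}$ and $\sum\alpha_sr_s^2$ converge.
Theorem \ref{thm:dec}, with Item 1 summed over dyadic intervals, then shows that $\{\theta_s\}$ is bounded almost surely.
The function $H$ is strongly concave on bounded sets.
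So there is a random $c_0>0$, independent of $j$, such that
\[
H(\tb_T)\ge\bar H+c_0\sigma_T^2,\qquad\text{where }\bar H=\sum_sw_{T,s}H(\theta_s).
\]
Since $g_s=H(\theta_s)\nabla H(\theta_s)$ and $\nabla H$ is Lipschitz-continuous, eventually
\[
|\bar g_T-\bar H\,\nabla H(\tb_T)|\le C\Big(\sum_sw_{T,s}J(\theta_s)\Big)^{1/2}\sigma_T\le C\Lambda r\sigma_T .
\]
Hence $|\bar H|\le C\Lambda(v+r\sigma_T)$.
By Lemmas \ref{lem:w} and \ref{lem:travel}, $\sigma_T\ge c|\Theta^+-\Theta^-|\ge c\Delta\Lambda^{-2}$.
As $r\ll\Delta$ and $v\ll\Delta^2$, eventually $H(\tb_T)\ge\Delta^2\Lambda^{-5}$. This is Item 2.

\textit{The case $\beta<1$.}
The idea is that the average reacts too slowly to follow the coarse ripple through many periods.
Write
\[
F_j=F^{\rm out}\circ\Phi_{\ell,\epsilon}\circ F^{\rm in},\qquad F^{\rm in}=X+\ii Y .
\]
If $\nu\ge0$, then $F^{\rm in}=F_{j-1}$, so that $\|\nabla^2Y\|\le C\Lambda$, and $F^{\rm out}$ is the fine ripple or the identity.
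If $\nu<0$, then $F^{\rm in}=\mathrm{id}$, and $F^{\rm out}$ contains the earlier stages as well.
The fine ripple moves points by $O(\eta h)=O(\Lambda^{2m}v)\ll\epsilon\ell$.
The earlier stages move points by $O(\Lambda)$, which is $\ll\epsilon\ell$ when $\nu<0$.
So for $|\theta|\le t$,
\begin{equation}\label{eq:H}
H=Y+\epsilon\ell\,\chi(Y/\ell)e^{-Y/\ell}\sin(X/\ell)+o(\epsilon\ell).
\end{equation}

We need two estimates. The first is that eventually
\begin{equation}\label{eq:flat}
\sigma_T^2\,\sup\|\nabla^2Y\|\le C\epsilon\ell .
\end{equation}
If $\nu<0$, the left side is zero.
If $\nu>0$, the estimate follows from \eqref{eq:ev}, because $\beta<1$ implies $\Delta^2\ll\epsilon\ell$.
If $\nu=0$, we are in case (R), and $N_kr_k^2=r_k^{1-\beta}$.
Then \eqref{eq:spread}, \eqref{eq:u} and Lemma \ref{lem:w} give $E\sigma_T\le CD$.
So the left side is eventually $O(\Lambda^3D^2)$.
On the other hand, $\epsilon\ell\ge D^{1+\beta}\Lambda^{-7}$, and $D^{1-\beta}\le\Lambda^{-10}$ by the choice of $m$.
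This proves \eqref{eq:flat}.

The second estimate is that eventually
\begin{equation}\label{eq:normal}
\max_{s\in I_t}\Big|\sum_{k=t+1}^sb_kH(\theta_k)\Big|\ll\epsilon\ell .
\end{equation}
If $\nu\le0$, this follows from \eqref{eq:apriori}, since $r\ll\epsilon\ell$.
Suppose $\nu>0$. Then $|\nabla\Im F_j-\nabla Y|\le C\epsilon$, because $\eta\le\epsilon$.
Hence, apart from an exponentially small error,
\[
|g_k-H(\theta_k)\nabla Y(\tb_T)|\le C\Lambda r\big(\epsilon+\Lambda|\theta_k-\tb_T|\big),\qquad k\in I_t .
\]
Multiplying by $b_k$ and summing gives $O(\Lambda r\epsilon+\Lambda^2r\sigma_T)$, which is $\ll\epsilon\ell$ because $r\ll\ell$ and $\Delta^2\ll\epsilon\ell$.
Since $b_kg_k=\bar g_k-\bar g_{k-1}+b_k\bar g_{k-1}$, the partial sums of $b_kg_k$ are $O(\Lambda v)\ll\epsilon\ell$.
As $|\nabla Y|\ge0.9$, \eqref{eq:normal} follows.

Now fix a sample path and a large $j$ for which all of these estimates hold.
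Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
|H(\tb_s)|\le\epsilon\ell/4\qquad\text{for all }s\in I_t .
\end{equation}
By \eqref{eq:H}, we have $Y(\tb_s)=O(\epsilon\ell)=o(\ell)$, and consequently
\begin{equation}\label{eq:sine}
|Y(\tb_s)+\epsilon\ell\sin(X(\tb_s)/\ell)|\le\epsilon\ell/3 .
\end{equation}
By \eqref{eq:avg} and Taylor's formula,
\[
Y(\tb_s)-Y(\tb_{s-1})=b_s\big[Y(\theta_s)-Y(\tb_{s-1})\big]+O\big(b_s|\theta_s-\tb_{s-1}|^2\sup\|\nabla^2Y\|\big).
\]
The bracket equals $H(\theta_s)+O(\epsilon\ell)$, by \eqref{eq:H}.
The last terms add up to $O(\epsilon\ell)$, by Lemma \ref{lem:w} and \eqref{eq:flat}.
Thus $Y(\tb_s)$ equals the partial sum in \eqref{eq:normal} plus a sequence with total variation $O(\epsilon\ell)$.
By \eqref{eq:sine}, the sequence $\sin(X(\tb_s)/\ell)$ stays within $1/2$ of a sequence with total variation $O(1)$.
So it can pass between the levels $-0.9$ and $0.9$ only $O(1)$ times.

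The increments of $X(\tb_s)$ are $O(b_s|\theta_s-\tb_{s-1}|)=O(\sqrt{b_s}\,\sigma_T)\ll\ell$.
Hence no period of the sine can be skipped, and $X(\tb_s)$ remains in an interval of length $O(\ell)$.
Since $Y(\tb_s)=o(\ell)$ and $F^{\rm in}$ is bi-Lipschitz, we get $|\tb_s-\tb_t|=O(\ell)$ for all $s\in I_t$.
Now sum the identity
\[
b_s(\theta_s-\tb_t)=(\tb_s-\tb_{s-1})+b_s(\tb_{s-1}-\tb_t)
\]
over $I^-$ and over $I^+$, and note that $\sum_{s\in I^\pm}b_s\ge c$.
This gives $|\Theta^+-\Theta^-|=O(\ell)=O(D\Lambda^{-3})$, which contradicts Lemma \ref{lem:travel}.

Therefore \eqref{eq:contra} eventually fails, and
\[
\Err_t\ge(\epsilon\ell)^2/32\ge\omega(\Delta)^2\Lambda^{-C}=t^{-\lambda^*}\Lambda^{-C}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conc}

In this paper, we have determined the worst-case exponent of averaged SGD on PL functions, under the assumptions on bias and variance introduced in \cite{KV}.
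When only the gradient is known to be Lipschitz-continuous, averaging always lowers this exponent, and it can turn a convergent algorithm into a divergent one.
When the Hessian is H\"older continuous and the noise is unbiased with bounded variance, an average with a suitable memory improves on the last iterate.
However, the full Polyak--Ruppert average is the best choice only if the step sizes decay fast enough.

Several questions are left open.
First, the upper and lower bounds differ by powers of $\log t$.
In particular, when $\lambda^*=0$, as for $\beta=0$ and $p=2/3$ in Corollary \ref{cor:1}, we have ruled out every polynomial rate, but have not decided whether $J(\tb_t)$ must tend to zero.
Second, in case (R) with $\beta>0$, the covariance of our errors depends on the current iterate.
The exponent for i.i.d.\ errors may be larger in that range.
Third, the sets of minimizers in our nonconvex examples are unbounded curves.
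It would be of interest to find the exponent when $J$ is also required to have compact level sets, as in the property (NSC) of \cite{KV}.

\end{document}
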